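# How much power can jump to reference lose? Efficiency bounds for control-based survival sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Jump-to-reference imputation is used as a conservative check on a primary survival analysis that assumes censoring at random. We bound its loss of power when its variance is estimated consistently, as the SMIM framework recommends. All results concern local alternatives and a growing number of imputations.

Suppose there are no covariates and the benefit is constant or wanes on the log-hazard scale. For a survival probability, the control-based test is never less efficient than the primary test, provided the expected treated risk set never exceeds that of the controls. If it is at most $\kappa\ge1$ times as large, the sharp efficiency bound is $4\kappa/(1+\kappa)^2$. For the restricted mean, with a nonincreasing hazard and equal dropout in the two arms, the sharp bound is $0.8785\ldots$. Under stated conditions on censoring, these bounds extend to Cox imputation models with an explicit extra factor.

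Under proportional hazards, with equal dropout, no covariates and no administrative censoring before the horizon, we also obtain sharp efficiencies relative to the most powerful test. They are $0.948\ldots$ for survival probabilities of at least one half, and $3/4$ for the restricted mean with a constant hazard. Finally, we give a lower bound, sharp without covariates, on how much spurious evidence from $\delta$-adjusted dropout the control-based test retains.

## 1 Introduction

Trials with a time-to-event endpoint lose patients to follow-up. The primary analysis usually assumes censoring at random (CAR), and a sensitivity analysis then asks whether a significant result survives a less favorable assumption. A popular choice is control-based imputation in its jump-to-reference form (Carpenter et al., 2013; Atkinson et al., 2019). A treated patient who drops out is given the control hazard from that moment on.

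Inference for this analysis is disputed. Rubin's combining rule tends to overstate its sampling variance (Lu et al., 2015). Cro et al. (2019) defend the larger variance as information anchored, whereas Bartlett (2023) argues for the sampling variance. Yang, Zhang, Liu and Guan (2020) developed SMIM, which combines multiple imputation (MI) from Cox models with a wild bootstrap aimed at the sampling variance. They recommend control-based models for their conservative conclusions, and the wild bootstrap for removing the excess in Rubin's standard errors.

This leaves two questions. After the variance has been corrected, how conservative is the control-based test? And how much more power could any further improvement deliver?

The closest answers concern continuous outcomes. With a single visit and no covariates, the control-based estimator equals the primary estimator times the proportion of treated completers (Seaman et al., 2014; Bartlett, 2023). The two tests are then locally equivalent. With several visits, Wolbers et al. (2022) report simulated powers of about 92% for the primary test and 90% for jump to reference with the jackknife. For survival data, García-Hernández et al. (2024) give an analytic implementation through an illness–death model. We know of no power bounds for this test that hold uniformly over dropout distributions.

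In this article, we prove such bounds. The form of the question comes from rank tests, whose efficiency relative to the $t$-test is at least $0.864$ for Wilcoxon scores (Hodges and Lehmann, 1956) and at least $1$ for normal scores (Chernoff and Savage, 1958). Both phenomena have counterparts here. Consider a trial with equal allocation, equal dropout, no covariates and local proportional hazards. The control-based test of a survival probability is then *more* powerful than the primary test whenever there is dropout. For the restricted mean survival time (RMST) with a nonincreasing hazard, it loses at most 12.2% in efficiency. In both cases the possible gain is unbounded.

Several ingredients are classical. Efficacy calculations for censored two-sample tests are developed in Gill (1980), and Tian et al. (2018) compare the RMST test with the log-rank test. Replacing a censored score by its conditional mean goes back to Prentice (1978). Down-weighting times at which many patients have switched treatment is a known way to gain power (e.g., Jiménez et al., 2020). Our contribution is to solve the extremal problems over dropout distributions.

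Section 2 defines the two tests, and Section 3 derives their local power. Section 4 states the bounds, Section 5 illustrates them, and Section 6 discusses their scope. Proofs are in the Supporting Information.

## 2 Setup

### 2.1 Notation and estimands

There are $n$ independent subjects, and follow-up stops at a fixed time $\tau$. Treatment $A\in\{0,1\}$ is independent of the covariates $X$, with $p_a=\mathbb P(A=a)>0$. Arm $a$ has $n_a$ subjects.

Let $T$ be the event time that would occur on study, $D$ the dropout time and $C$ the administrative censoring time. We observe $X$, $A$, $U=T\wedge D\wedge C\wedge\tau$, the event indicator $I$, and the reason for censoring. Limits are taken around a null law $P_0$.

**Assumption 1 (Null model).** Under $P_0$, the times $T,D,C$ are independent given $(A,X)$, and the following hold on $[0,\tau]$.

1. In both arms, $T$ has hazard $\lambda(t)Z$, where $Z=e^{\beta^{\mathrm T}X}$ and $\lambda$ is positive and bounded.
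2. In arm $a$, $D$ has a bounded hazard $\gamma_a(t\mid x)$ and survival function $G_a(t\mid x)$.
3. $C$ has a bounded hazard and survival function $H(t\mid x)$, common to both arms.
4. Either $X$ is bounded with nonsingular covariance, or there are no covariates and $Z=1$.

Write $\Lambda(t)=\int_0^t\lambda$, $S(t\mid X)=e^{-Z\Lambda(t)}$ and $K_a=G_aH$. Integrals without limits run over $[0,\tau]$.

The estimand is $\Delta=\int(S_1-S_0)\,d\nu$, where $S_a$ is the marginal survival function of arm $a$ under the imputation model. We take $\nu$ to be either the unit mass at $\tau$ (survival probability) or Lebesgue measure (RMST).

### 2.2 MI and the two tests

As in SMIM, a Cox model is fitted in each arm by partial likelihood and the Breslow estimator. Censored times are drawn from the fitted conditional survival functions. The difference between the arm means of $\int\mathbf 1(T>t)\,\nu(dt)$ is then averaged over $m$ completed datasets.

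- The **primary estimator** $\hat\Delta_{\rm car}$ imputes every censored subject from his or her own arm.
- The **control-based estimator** $\hat\Delta_{\rm cb}$ does the same, except that treated dropouts are imputed from the control model.

For $j\in\{{\rm car},{\rm cb}\}$, the test rejects when $\hat\Delta_j/\hat V_j^{1/2}>z_{1-\alpha}$.

**Assumption 2 (Inference).** We have $m\to\infty$ as $n\to\infty$. Under $P_0$, $n\hat V_j$ converges in probability to the asymptotic variance of $n^{1/2}\hat\Delta_j$.

This consistency is the purpose of the wild bootstrap. Any consistent variance estimator gives the same limits.

### 2.3 Local alternatives

Multiply the on-study event hazard of arm $a$ by $\exp\{n^{-1/2}h_{a,n}(t,x)\}$, where $h_{a,n}(t,x)$ converges uniformly to a bounded function $h_a(t)$. The censoring hazards are unchanged. The apparent treatment benefit is $h=h_0-h_1$. This specifies the law of the observed data, so power does not depend on what actually happens after dropout.

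**Assumption 3 (Constant or waning benefit).** The function $h$ is nonnegative and nonincreasing, and $\int h\,d\Lambda>0$.

Proportional hazards corresponds to constant $h$.

## 3 A martingale representation and local power

Let $N(t)=\mathbf 1(U\le t,I=1)$ and $M(t)=N(t)-\int_0^t\mathbf 1(U\ge u)Z\,d\Lambda(u)$. Define
$$
w(t,x)=\int_{[t,\tau]}S(u\mid x)\,\nu(du),\qquad r=w/S,\qquad Q(t\mid x)=1-\int_0^tK_1(u\mid x)\gamma_1(u\mid x)\,du .
$$
Thus $1-Q(t\mid x)=\mathbb P(D<t\wedge C\mid A=1,X=x)$, and $Q\ge G_1\ge K_1$.

For functions of $(t,x)$, put $\langle f,g\rangle_a=\mathbb E\int fg\,K_aSZ\,d\Lambda$. Let $\Pi_a$ be the corresponding orthogonal projection onto functions of the form $f_0(t)+c^{\mathrm T}x$. With $J_{\rm car}=1$ and $J_{\rm cb}=Q$, set
$$
f_{j,a}=r-\Pi_ar+\Pi_a(J_jr/K_a),\qquad W_j(t)=\mathbb E(J_jwZ),
$$
$$
y_a(t)=p_a\mathbb E(K_aSZ),\qquad v=1/y_1+1/y_0 .
$$
The function $y_a$ is the expected fraction of subjects who are at risk in arm $a$, weighted by risk score.

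**Lemma 1.** *Under Assumptions 1 and 2 and the law $P_0$,*
$$
\hat\Delta_j=\frac1{n_1}\sum_{A_i=1}\xi_{j,i}-\frac1{n_0}\sum_{A_i=0}\xi_{j,i}+o_p(n^{-1/2}),
$$
*where $\xi_{j,i}=w(0,X_i)-\mathbb Ew(0,X)-\int f_{j,A_i}(t,X_i)\,dM_i(t)$. Under the local alternatives, $\hat\Delta_j/\hat V_j^{1/2}\to\mathcal N(\mu_j,1)$, where*
$$
\mu_j=V_j^{-1/2}\int W_jh\,d\Lambda,\qquad V_j=\sum_{a=0}^1p_a^{-1}\big[\operatorname{var}w(0,X)+\|f_{j,a}\|_a^2\big].
$$
*Moreover $V_j\ge V_j^\circ:=\int W_j^2v\,d\Lambda$, with equality when there are no covariates.*

**Remark 1.** Lemma 1 is a version, under the null, of the expansion in Yang et al. (2020). We derive it directly because their Breslow term is printed as an integral of $dM_i$ from $U_i$ to $t$, although $M_i$ is constant after $U_i$.

Without covariates, both procedures are asymptotically weighted log-rank tests. Jump to reference multiplies the weight by $Q$. This shrinks the signal, but it also suppresses late times, where the hazard is poorly estimated.

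The limiting power is $\Phi(\mu_j-z_{1-\alpha})$. The Pitman efficiency of the control-based test relative to the primary test is ${\rm ARE}=\mu_{\rm cb}^2/\mu_{\rm car}^2$. Put
$$
W=W_{\rm car},\qquad q=W_{\rm cb}/W,\qquad \rho=1-V_{\rm cb}^\circ/V_{\rm cb}.
$$
Lemma 1 gives
$$
{\rm ARE}\ge(1-\rho)R,\qquad R=\left(\frac{\int qWh\,d\Lambda}{\int Wh\,d\Lambda}\right)^2\frac{\int W^2v\,d\Lambda}{\int q^2W^2v\,d\Lambda}.\tag{1}
$$

The number $\rho$ is the share of the control-based variance that is due to covariates. Without covariates, $\rho=0$ and ${\rm ARE}=R$. If censoring does not depend on $X$, then $\rho=O(|\beta|^2)$ as $\beta\to0$ with the rest of the model fixed.

## 4 Efficiency bounds

### 4.1 Comparison with the primary analysis

**Theorem 1 (Survival probability).** *Let Assumptions 1–3 hold. Suppose that $\gamma_1(t\mid x)$ is a nondecreasing function of $\beta^{\mathrm T}x$ for each $t$, and that $y_1\le\kappa y_0$ on $[0,\tau]$ for some $\kappa\ge1$. Then*
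$$
{\rm ARE}\ge(1-\rho)\,\frac{4\kappa}{(1+\kappa)^2}.
$$
*Among such models without covariates:*

1. *the infimum of ${\rm ARE}$ is $4\kappa/(1+\kappa)^2$ and the supremum is infinite;*
2. *if $\kappa=1$ and treated dropout before $\tau$ has positive probability, then ${\rm ARE}>1$.*

The condition on $\gamma_1$ allows dropout that is unrelated to the covariates, and dropout that is faster among sicker patients. We may take $\kappa=1$ when allocation is equal and the treated drop out at least as fast as the controls. With 2:1 allocation and the same ordering of dropout, the constant is $8/9$. The theorem places no restriction on the shape of the baseline hazard or on the amount of dropout.

For the RMST, define for $0<s\le1$
$$
F(s)=4\int_0^1b\sqrt{sb(1-sb)}\,db=\frac{3\arcsin\sqrt s-(3+2s-8s^2)\sqrt{s(1-s)}}{6s^2},
$$
and
$$
c_*=\max_sF(s)^2=0.8785\ldots
$$
The maximum is attained at $s_*\approx0.674$.

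**Theorem 2 (RMST).** *Let Assumptions 1–3 hold. Suppose that $\lambda$ is nonincreasing and that $G_0,G_1,H$ do not depend on $x$.*

*(a) If $\gamma_0\ge\gamma_1$, and in particular if dropout is equal in the two arms, then for every allocation*
$$
{\rm ARE}\ge(1-\rho)\,c_* .
$$
*Among models with no covariates, equal dropout and constant $\lambda$ and $h$, the infimum of ${\rm ARE}$ is $c_*$ and the supremum is infinite.*

*(b) If instead $y_1\le y_0$ on $[0,\tau]$, then ${\rm ARE}\ge(1-\rho)\,16/25$. This constant cannot be raised above $(\pi/2-2/3)^2=0.817\ldots$.*

We have not determined the best constant in part (b). In part (a), the worst case is approached when events are rare and, with $\tau=1$,
$$
G_0(t)=G_1(t)=\left\{\frac{(1-s_*)(1-t)}{1-s_*+s_*t}\right\}^{1/2}.\tag{2}
$$

**Remark 2.** Three of the restrictions are examined in Section S7. The efficiency can be arbitrarily small for a delayed benefit. For the RMST, it can also be arbitrarily small when the hazard increases. For $\kappa=1$, the factor $1-\rho$ in Theorem 1 is attained in a limit at each $\rho\in(0,1)$.

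### 4.2 Comparison with the most powerful test

We next bound the gain available from any other estimator, estimand or variance rule. Call a sequence of tests based on the data up to $\tau$ *valid* if its rejection probability has limit superior at most $\alpha$ whenever $h_{0,n}=h_{1,n}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with no covariates, $H\equiv1$, $G_0=G_1=G$ and constant $h>0$. Every valid test has limiting power at most $\Phi(\mu_{\max}-z_{1-\alpha})$, where $\mu_{\max}^2=p_0p_1h^2\int GS\,d\Lambda$.*

*(a) For the survival probability, with $L=\Lambda(\tau)$,*
$$
\inf_G\frac{\mu_{\rm cb}^2}{\mu_{\max}^2}=1-\left(\frac{\sinh L-L}{\cosh L-1}\right)^2 .
$$
*This exceeds $0.948$ whenever $S(\tau)\ge1/2$.*

*(b) For the RMST, the infimum of $\mu_{\rm cb}^2/\mu_{\max}^2$ over all $G$ and all constant hazards is $3/4$.*

*For the primary test, the corresponding infimum is zero in both cases.*

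The envelope $\mu_{\max}$ is the classical efficacy of the log-rank test. The new content is the uniformity in $G$. In the setting of part (b), no valid procedure can save more than a quarter of the sample size required by the control-based test, however heavy the dropout.

### 4.3 Spurious evidence from informative dropout

High power would be harmless if the control-based test also discarded apparent benefits caused by dropout. We examine this with the $\delta$-adjusted model used in SMIM.

Give treated subjects the hazard $\lambda Z$ before dropout and $\delta_n\lambda Z$ afterwards, where $\delta_n=1+\zeta n^{-1/2}$ and $\zeta>0$. Give control subjects exactly the resulting law of the event time given $X$, with censoring at random. The treatment then has no effect on survival.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that $G_1$ does not depend on $x$ and that $\omega=1-G_1(\tau)>0$. Under the sequence just described, for either estimand, the test statistics converge to $\mathcal N(\mu_{\rm car},1)$ and $\mathcal N(\mu_{\rm cb},1)$ with*
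$$
\mu_{\rm cb}\ge(1-\omega)(1-\rho)^{1/2}\mu_{\rm car}>0 .
$$
*Without covariates, the factor $1-\omega$ is sharp.*

With 20% dropout and no covariates, the sensitivity analysis therefore keeps at least 80% of the spurious shift in the primary test statistic.

## 5 An illustration

Take no covariates, $H\equiv1$ and a constant event hazard tending to zero. Let both arms have the same exponential dropout, with probability $\omega$ by time $\tau$. Table 1 evaluates formula (S3). The efficiencies are for proportional hazards. The last column uses the null sequence of Theorem 4 for the survival probability, scaled so that $\mu_{\rm car}=1$. The primary test, at a nominal one-sided level of 2.5%, then rejects with probability 16.9%.

**Table 1.** Limiting performance of the control-based test.

| Dropout $\omega$ | ARE, survival probability | ARE, RMST | False positive rate |
|---|---|---|---|
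| 0.2 | 1.004 | 0.966 | 16.0% |
| 0.5 | 1.041 | 0.915 | 14.8% |
| 0.8 | 1.235 | 0.881 | 14.1% |

Exponential dropout already comes close to the bound $c_*$. The false positive rate falls only slightly, even with heavy dropout.

In their RMST analysis of the ACTG175 trial, Yang et al. (2020) report wild bootstrap p-values of 0.019 for the primary analysis and 0.023 for the control-based analysis. Our results suggest that agreement of this kind can be expected whether or not dropout is informative.

## 6 Concluding remarks

Correcting the variance changes the role of jump to reference. Without covariates and under the conditions of Theorem 1 with $\kappa=1$, the resulting test is locally at least as powerful as the analysis it is meant to challenge. Under the conditions of Theorem 3, it is within a fixed factor of the best possible test. Theorem 4 shows that it gives little protection against local informative dropout when dropout and $\rho$ are small. A significant control-based result is therefore weak evidence of robustness to CAR. A $\delta$-adjusted analysis addresses that question more directly, because it changes the null hypothesis being tested.

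The results are local, and they concern tests rather than the size of the estimated effect. They do not cover a fixed number of imputations, or control-based models that rescale the control hazard. The sharp constant in Theorem 2(b) remains open.

# Supporting Information

## S1 Preliminary

For a function $\phi(t,x)$, let $\bar\phi_a(t)=\mathbb E(\phi K_aSZ)/\mathbb E(K_aSZ)$. This is its projection onto functions of $t$ alone. With $\mathcal I_a=\langle x-\bar x_a,(x-\bar x_a)^{\mathrm T}\rangle_a$,
$$
\Pi_a\phi=\bar\phi_a+(x-\bar x_a)^{\mathrm T}\mathcal I_a^{-1}\langle x-\bar x_a,\phi\rangle_a .
$$
Assumption 1 bounds $K_aSZ$ away from zero and makes $\mathcal I_a$ nonsingular.

Let $\mathbb P_{n,a}$ denote the sample mean in arm $a$. We use the expansions of Andersen and Gill (1982). Under $P_0$, uniformly in $t\le\tau$,
$$
\hat\beta_a-\beta=\mathcal I_a^{-1}\mathbb P_{n,a}\int(X-\bar x_a)\,dM+o_p(n^{-1/2}),\tag{S1}
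$$
$$
\hat\Lambda_a(t)-\Lambda(t)=\mathbb P_{n,a}\int_0^t\frac{dM}{\mathbb E(K_aSZ)}-(\hat\beta_a-\beta)^{\mathrm T}\int_0^t\bar x_a\,d\Lambda+o_p(n^{-1/2}).\tag{S2}
$$
After scaling by $n^{1/2}$, these errors converge to a tight Gaussian limit. Without covariates, the terms involving $\beta$ are absent.

We also use Chebyshev's association inequality: two nonincreasing functions of one random variable have nonnegative covariance.

In examples we allow dropout survival functions that have jumps and are bounded away from zero. Each is an almost everywhere limit of survival functions with bounded hazards and the same lower bound. All quantities in Lemma 1 converge along such a sequence by dominated convergence, so infima and suprema are unaffected.

The *rare-event limit* multiplies $\lambda$ by a constant tending to zero. That constant cancels from $R$, and $S\to1$ uniformly.

With no covariates, $H\equiv1$ and $G_0=G_1=G$, formula (1) becomes
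$$
{\rm ARE}=\left(\frac{\int Gwh\,d\Lambda}{\int wh\,d\Lambda}\right)^2\frac{\int w^2/(SG)\,d\Lambda}{\int w^2G/S\,d\Lambda}.\tag{S3}
$$

## S2 Proof of Lemma 1

Given the data, the imputation noise has mean zero and variance $O_p\{(nm)^{-1}\}$. Since $m\to\infty$, we may replace each completed outcome by its conditional mean. At $\theta=(\beta,\Lambda)$, this mean is
$$
e(\theta)=\int\left[\mathbf 1(U>u)+(1-I)\mathbf 1(U\le u)\frac{S(u\mid X)}{S(U\mid X)}\right]\nu(du).
$$
Direct integration gives
$$
\int_0^u\frac{dM(t)}{S(t\mid X)}=\frac{N(u)}{S(U\mid X)}-\frac1{S(U\wedge u\mid X)}+1 .
$$
The bracket in $e(\theta)$ therefore equals $S(u\mid X)\{1-\int_0^udM/S\}$. Hence, at the true parameter,
$$
e(\theta)=w(0,X)-\int r\,dM.\tag{S4}
$$

Next consider a class of censored subjects in arm $a$, with indicator $B$, imputed from the model of arm $a'$. Use the norm $|\beta|+\sup_t|\Lambda(t)|$ for $\theta$. The map $\theta\mapsto e(\theta)$ has a uniformly bounded derivative and a uniformly quadratic remainder near the true value.

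In each fixed direction, the sample mean of the derivative converges by the law of large numbers. Uniform boundedness makes this convergence uniform on compact sets of directions. By tightness of $n^{1/2}(\hat\theta_{a'}-\theta)$, we may replace the sample mean by its expectation. Fubini's theorem then gives
$$
\mathbb P_{n,a}B\{e(\hat\theta_{a'})-e(\theta)\}=-\mathbb E\int\omega_B\,wZ\,\{d(\hat\Lambda_{a'}-\Lambda)+X^{\mathrm T}(\hat\beta_{a'}-\beta)\,d\Lambda\}+o_p(n^{-1/2}).
$$
Here the expectation is over $X$ alone, and
$$
\omega_B(t\mid X)=\mathbb E\{B\,\mathbf 1(U<t)/S(U\mid X)\mid X,A=a\}.
$$
By (S1), (S2) and the formula for $\Pi_{a'}$, the right-hand side of the expansion equals
$$
-\mathbb P_{n,a'}\int\Pi_{a'}(\omega_Br/K_{a'})\,dM+o_p(n^{-1/2}).\tag{S5}
$$

The function $\omega_B$ equals $1-K_a$ for the class of all censored subjects in arm $a$. It equals $1-Q$ for treated dropouts, and $Q-K_1$ for the other censored treated subjects.

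Add (S4) and (S5) over these classes. For $\hat\Delta_{\rm cb}$, the treated martingale has integrand
$$
r+\Pi_1\{(Q-K_1)r/K_1\}=f_{{\rm cb},1}.
$$
The control martingale enters with the opposite sign and has integrand
$$
r+\Pi_0\{(1-K_0)r/K_0\}-\Pi_0\{(1-Q)r/K_0\}=f_{{\rm cb},0}.
$$
Replacing $Q$ by $1$ gives the expansion of $\hat\Delta_{\rm car}$. The variance $V_j$ follows from the martingale isometry, because $M$ has mean zero given $(A,X)$.

The log-likelihood ratio of a local alternative to $P_0$ is
$$
n^{-1/2}\sum_i\int h_{A_i}\,dM_i-\tfrac12\sum_ap_a\|h_a\|_a^2+o_p(1).\tag{S6}
$$
The projection of $f_{j,a}$ onto functions of $t$ is $p_aW_j/y_a$. Thus $\langle f_{j,a},h_a\rangle_a=\int W_jh_a\,d\Lambda$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) shifts the limit of $n^{1/2}\hat\Delta_j$ by its covariance with (S6), which is $\int W_jh\,d\Lambda$. Contiguity preserves the limit of $n\hat V_j$.

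The same projection gives $\|f_{j,a}\|_a^2/p_a\ge\int W_j^2/y_a\,d\Lambda$. Hence $V_j\ge V_j^\circ$, with equality when there are no covariates. ∎

If censoring does not depend on $x$, then $w$, $r$ and $Qr/K_a$ differ from functions of $t$ by $O(|\beta|)$. Since projections are contractions, $V_{\rm cb}-V^\circ_{\rm cb}=O(|\beta|^2)$, as stated after (1).

## S3 A comparison inequality

**Lemma S1.** *Let $q,z_0,z_1$ be positive functions on $[0,\tau]$. Suppose that $q$, $z_0$ and $z_1/q$ are nonincreasing, and that $z_1\le\kappa z_0$ with $\kappa\ge1$. Fix $t_0$ and put*
$$
g=\frac q{q(t_0)},\qquad\varepsilon=\frac{z_1(t_0)}{z_0(t_0)},\qquad\ell=(1+\kappa)\Big(1+\frac\varepsilon\kappa\Big),
$$
$$
\psi(g)=(1-g^2)\Big\{\frac1g+\min\Big(\varepsilon,\frac\kappa g\Big)\Big\}.
$$
*Then*
$$
(1-g^2)\,z_1(t_0)\Big(\frac1{z_1}+\frac1{z_0}\Big)\ \ge\ \psi(g)\ \ge\ \ell\Big(\frac{2\sqrt\kappa}{1+\kappa}-g\Big).\tag{S7}
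$$
*For $\kappa=1$, the second inequality is strict where $g<1$.*

*Proof.* After $t_0$, we have $g\le1$, $z_1(t_0)/z_1\ge1/g$ and $z_1(t_0)/z_0\ge\varepsilon$. Before $t_0$, these three inequalities are reversed, and also $z_1(t_0)/z_0\le\kappa z_1(t_0)/z_1\le\kappa/g$. This proves the first inequality.

For the second, let $g\ge1$ and write $\psi(g)=(1-g)\chi(g)$, where $\chi(g)=(1+g)\{1/g+\min(\varepsilon,\kappa/g)\}$. On $[1,\kappa/\varepsilon]$ the function $\chi$ is convex, with endpoint values $2+2\varepsilon$ and $\ell$. These satisfy
$$
\ell-2-2\varepsilon=(\kappa-1)(1-\varepsilon/\kappa)\ge0 .
$$
For $g\ge\kappa/\varepsilon$, we have $\chi(g)=(1+\kappa)(1+1/g)\le\ell$. Hence $\psi(g)\ge\ell(1-g)$ for all $g\ge1$, which suffices.

Now let $g<1$. The difference between the two sides is affine in $\varepsilon\in[0,\kappa]$, so it is enough to check the endpoints. At $\varepsilon=0$ it equals $1/g+\kappa g-2\sqrt\kappa\ge0$. At $\varepsilon=\kappa$ it equals
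$$
(1/g+g)+\kappa(1+2g-g^2)-4\sqrt\kappa .
$$
This is positive by the arithmetic–geometric mean inequality, because
$$
(1/g+g)(1+2g-g^2)=4+(1-g)^3(1+g)/g>4 .
$$
For $\kappa=1$, both endpoint values are positive. ∎

We apply the lemma with the following choice of $t_0$. In Theorems 1 and 2, the function $q$ of (1) is continuous and nonincreasing. If it is constant, then $R=1$. Otherwise there is $t_0\in(0,\tau)$ with
$$
q(t_0)^2=\int q^2W^2v\,d\Lambda\Big/\int W^2v\,d\Lambda .
$$
Let $\mathbb E_*$ denote averaging over $t$ under the probability measure proportional to $W\,d\Lambda$. Then
$$
\int(1-g^2)W^2v\,d\Lambda=0,\qquad R^{1/2}=\frac{\mathbb E_*(gh)}{\mathbb E_*h}\ge\mathbb E_*g.\tag{S8}
$$
The last step uses Assumption 3 and Chebyshev's inequality.

## S4 Proof of Theorem 1

Write $S_\tau=S(\tau\mid X)$. Here $W=\mathbb E(ZS_\tau)$ is constant, and $q=\mathbb E(QZS_\tau)/W$ is absolutely continuous and nonincreasing. For almost every $t$,
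$$
-(\log q)'=\frac{\mathbb E(\gamma_1K_1ZS_\tau)}{\mathbb E(QZS_\tau)}\le\frac{\mathbb E(\gamma_1K_1ZS_\tau)}{\mathbb E(K_1ZS_\tau)}\le\frac{\mathbb E(\gamma_1K_1ZS)}{\mathbb E(K_1ZS)}\le-(\log y_1)'.
$$
The first inequality uses $Q\ge K_1$. The second is Chebyshev's inequality under the law of $X$ weighted by $K_1ZS$: the ratio $S_\tau/S$ is nonincreasing in $Z$, while $\gamma_1$ is nondecreasing in $Z$. The third holds because dropout is only one of the ways to leave the risk set.

Thus $y_1/q$ is nonincreasing, and Lemma S1 applies with $z_a=y_a$. Since $W$ is constant, (S8) says that the left side of (S7) has $\mathbb E_*$-mean zero. Therefore
$$
\mathbb E_*g\ge2\sqrt\kappa/(1+\kappa),
$$
and (1) and (S8) give the bound.

If treated dropout occurs, $q$ is not constant, so $g<1$ on an interval. For $\kappa=1$ this gives $R>1$.

**Sharpness.** Take no covariates, $\tau=1$, $H=G_0\equiv1$, $p_1/p_0=\kappa$, and constant $\lambda$ and $h$. In the rare-event limit,
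$$
{\rm ARE}=\frac{(\int G_1\,dt)^2\int(1/G_1+\kappa)\,dt}{\int(G_1+\kappa G_1^2)\,dt}.
$$
Let $G_1=1$ on $[0,c\eta]$ and $G_1=\eta$ afterwards. As $\eta\to0$,
$$
{\rm ARE}\to\frac{(1+c)^2}{1+(1+\kappa)c}.
$$
At $c=(\kappa-1)/(\kappa+1)$, this equals $4\kappa/(1+\kappa)^2$.

**Unbounded gain.** In (S3), take $p_0=p_1$, constant $h$ and any $\lambda$. Let $G=1$ on $[0,\tau/2]$ and $G=\eta$ afterwards. As $\eta\to0$, the integral containing $1/G$ diverges, and the other three have positive limits. So ${\rm ARE}\to\infty$, for either estimand. ∎

## S5 Proof of Theorem 2

Put $\sigma(t)=\mathbb E\{ZS(t\mid X)\}$ and $z_a=p_aK_a$. Then $W(t)=\int_t^\tau\sigma$, $y_a=z_a\sigma$ and $q=Q$. The ratio $z_1/q$ is nonincreasing, since
$$
-(\log K_1)'\ge\gamma_1\ge\gamma_1K_1/Q=-(\log Q)'.
$$
Define
$$
k=W/\sigma,\qquad\Omega(t)=\int_t^\tau W\,d\Lambda,\qquad b=\{\Omega/\Omega(0)\}^{1/2}.
$$
Under $\mathbb E_*$, the variable $b^2$ is uniform. So $b$ has density $2b$ on $[0,1]$.

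**Step 1: $k/b$ is nondecreasing on $[0,\tau)$.** Let
$$
\tilde\lambda=-\sigma'/\sigma=\lambda\,\mathbb E(Z^2S)/\mathbb E(ZS).
$$
The last ratio is the mean of $Z$ under the law weighted by $Ze^{-Z\Lambda(t)}$, and this mean is nonincreasing in $t$. Hence $\tilde\lambda$ is nonincreasing, as is $\sigma\lambda$. Almost everywhere, $k'=\tilde\lambda k-1$ and
$$
\{\log(k^2/\Omega)\}'=\frac{k\sigma\lambda}{\Omega}-\frac{2(1-\tilde\lambda k)}k.\tag{S9}
$$

Fix $t$ and put $c=1-\tilde\lambda(t)k(t)$. If $c\le0$, then (S9) is nonnegative at $t$. If $c>0$, then for almost every $u>t$,
$$
k'(u)\le-c+\tilde\lambda(t)\{k(u)-k(t)\}.
$$
Gronwall's inequality gives $k(u)\le k(t)$, and hence $k'(u)\le-c$. Since $k(\tau)=0$,
$$
c\,\Omega(t)=c\int_t^\tau k\sigma\lambda\,du\le\sigma(t)\lambda(t)\int_t^\tau k(-k')\,du=\tfrac12\sigma(t)\lambda(t)k(t)^2 .
$$
So (S9) is again nonnegative.

**Step 2: replacing $k$ by $b$.** Let $\tilde v=1/z_1+1/z_0$. The first equation in (S8) reads $\mathbb E_*\{k(1-g^2)\tilde v\}=0$. The factor $1-g^2$ is nonpositive before $t_0$ and nonnegative after it. By Step 1,
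$$
k(1-g^2)\ge\frac{k(t_0)}{b(t_0)}\,b(1-g^2).
$$
Therefore
$$
\mathbb E_*\{b(1-g^2)\tilde v\}\le0.\tag{S10}
$$

**Step 3: the bound in (a).** If $\gamma_0\ge\gamma_1$, then $g\tilde v=(g/z_1)(1+z_1/z_0)$ is nondecreasing. Apply the sign argument of Step 2 to $(1-g^2)\tilde v=(1/g-g)\,g\tilde v$. It gives $\mathbb E_*\{b(1/g-g)\}\le0$. So for every $s\in(0,1]$,
$$
\mathbb E_*g\ge\mathbb E_*\{(1-sb)g+sb/g\}\ge2\,\mathbb E_*\sqrt{sb(1-sb)}=F(s).\tag{S11}
$$
With (1) and (S8), this proves the bound.

**Step 4: sharpness in (a).** The function $F$ is strictly concave, with $F(0+)=0$ and $F(1)=\pi/4<F(1/2)=\pi/2-2/3$. Its maximizer $s_*$ is therefore interior. Let
$$
g_*=\{s_*b/(1-s_*b)\}^{1/2}.
$$
The equation $F'(s_*)=0$ is exactly $\mathbb E_*\{b(1/g_*-g_*)\}=0$. Both inequalities in (S11) are thus equalities at $(g_*,s_*)$.

Take no covariates, $H\equiv1$, equal dropout, $\tau=1$, and constant $\lambda$ and $h$. In the rare-event limit, $k=b=1-t$ and (S3) becomes
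$$
{\rm ARE}=(\mathbb E_*G)^2\,\mathbb E_*(b/G)/\mathbb E_*(bG).
$$
The function $G$ in (2) is proportional to $g_*$, so it gives the value $(\mathbb E_*g_*)^2=c_*$. The admissible functions $\max(G,\eta)$ approach this value as $\eta\to0$, because $b/G$ is bounded. The infinite supremum was shown in Section S4.

**Step 5: the bound in (b).** Apply Lemma S1 with $\kappa=1$, so that $\ell=2+2\varepsilon$ and $\varepsilon\le1$. With (S10), it gives $\mathbb E_*\{b\psi(g)\}\le0$. We claim that
$$
g+b\psi(g)/\ell\ge\sqrt b\qquad(g>0,\ 0\le b\le1).\tag{S12}
$$

For $g\ge1$, (S7) bounds the left side below by $g+b(1-g)\ge1$.

For $g<1$, the ratio $\psi(g)/\ell$ decreases in $\varepsilon$. It is therefore at least
$$
\varphi(g)=(1/g+1-g-g^2)/4 .
$$
If $g\le3/5$, then $4g\varphi(g)=1+g(1-g-g^2)\ge1$, so $g+b\varphi(g)\ge\sqrt b$ by the arithmetic–geometric mean inequality. If $3/5<g<1$, then $\varphi(g)<1/2$, so $u\mapsto g+\varphi(g)u^2-u$ decreases on $[0,1]$. Its value at $u=1$ is $(1-g)^3/(4g)\ge0$. This proves (S12).

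Averaging (S12) gives $\mathbb E_*g\ge\mathbb E_*\sqrt b=4/5$, and hence $R\ge16/25$.

**Step 6: the example in (b).** Use the setting of Step 4, but with $p_0=p_1$ and $G_0\equiv1$. In the rare-event limit,
$$
{\rm ARE}=(\mathbb E_*G_1)^2\,\frac{\mathbb E_*\{b(1/G_1+1)\}}{\mathbb E_*\{b(G_1+G_1^2)\}}.
$$
Let $g_\circ=\{b/(2-b)\}^{1/2}$ and $c=\mathbb E_*\{(1-b)g_\circ\}$. Set $G_1=1$ on an initial interval of $\mathbb E_*$-mass $c\eta$, and $G_1=\eta g_\circ$ afterwards. As $\eta\to0$,
$$
{\rm ARE}\to\frac{(\mathbb E_*g_\circ+c)^2\,\mathbb E_*(b/g_\circ)}{\mathbb E_*(bg_\circ)+2c}.
$$
Each of $\mathbb E_*g_\circ+c$, $\mathbb E_*(b/g_\circ)$ and $\mathbb E_*(bg_\circ)+2c$ equals $\mathbb E_*\sqrt{b(2-b)}=F(1/2)$. The limit is therefore $(\pi/2-2/3)^2$. ∎

## S6 Proofs of Theorems 3 and 4

**The envelope.** Compare the alternative $(h_0,h_1)$ with the null sequence that perturbs both arms by $p_0h_0+p_1h_1$. By (S6) and Le Cam's third lemma, their log-likelihood ratio is asymptotically $\mathcal N(-\mu_{\max}^2/2,\mu_{\max}^2)$ under that null, because
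$$
(p_1p_0^2+p_0p_1^2)h^2\int GS\,d\Lambda=\mu_{\max}^2 .
$$
The Neyman–Pearson lemma gives the power bound. Lemma 1 gives
$$
\frac{\mu_{\rm cb}^2}{\mu_{\max}^2}=\frac{(\int rGS\,d\Lambda)^2}{\int r^2GS\,d\Lambda\ \int GS\,d\Lambda}\le1.\tag{S13}
$$
The example with ${\rm ARE}\to\infty$ in Section S4 then shows that $\mu_{\rm car}/\mu_{\max}$ can tend to zero.

**Theorem 3(a).** Here $r$ is proportional to $e^{\Lambda}$. So (S13) equals $1/(\mathbb Ee^{Y}\,\mathbb Ee^{-Y})$, where $Y$ has the nonincreasing density on $[0,L]$ proportional to $G\circ\Lambda^{-1}$. Put
$$
a=\frac{e^L-1-L}L,\qquad c=\frac{e^{-L}-1+L}L,\qquad\vartheta=\frac{\mathbb E(e^Y-1)}a .
$$
Apply Chebyshev's inequality to $e^{-u}$ and the density of $Y$, under the measure proportional to $(e^u-1)\,du$ on $[0,L]$. It gives $\mathbb E(1-e^{-Y})\ge\vartheta c$. Hence
$$
\mathbb Ee^Y\,\mathbb Ee^{-Y}\le(1+\vartheta a)(1-\vartheta c)\le\frac{(a+c)^2}{4ac}.
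$$
The reciprocal of the right side is $1-\{(a-c)/(a+c)\}^2$, which is the stated constant.

The second inequality is an equality at $\vartheta_*=(a-c)/(2ac)>0$. The condition $\vartheta_*<1$ is equivalent to
$$
\frac1{1+a}+\frac1{1-c}=L\coth(L/2)>2,
$$
which always holds. Give $Y$ the density $\vartheta_*/L+(1-\vartheta_*)\mathbf 1(u\le\eta)/\eta$ on $[0,L]$. Both inequalities become equalities as $\eta\to0$, which proves sharpness.

A nonincreasing density on a shorter interval is also one on $[0,\log2]$. So for $L\le\log2$, the efficiency is at least $1-(3-4\log2)^2=0.9482\ldots$.

**Theorem 3(b).** Here $r(t)=\{1-e^{-\lambda(\tau-t)}\}/\lambda$. The ratio (S13) is $(\mathbb EY)^2/\mathbb EY^2$, where $Y=r(t)/r(0)$ and $t$ has density proportional to $GS$.

Both $r$ and $GS/|r'|$ decrease in $t$, so $Y$ has a nondecreasing density on $[0,1]$. It is therefore a mixture of uniform laws on $[l,1]$, with a random $l\in[0,1]$. Thus
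$$
\mathbb EY^2=\frac{1+\mathbb El+\mathbb El^2}3\le\frac{1+2\,\mathbb El}3\le\frac{(1+\mathbb El)^2}3=\frac43(\mathbb EY)^2 .
$$
Equality is approached with $G\equiv1$ and $\lambda\to0$. ∎

**Theorem 4.** The overall event hazard of the treated is $\lambda Z\{1+(\delta_n-1)\omega_n(t\mid X)\}$, where $\omega_n$ is the proportion of dropouts among survivors. Explicitly,
$$
1-\omega_n(t\mid X)=\frac{G_1(t)}{G_1(t)+\int_0^te^{-(\delta_n-1)Z\{\Lambda(t)-\Lambda(u)\}}\gamma_1(u)G_1(u)\,du}.
$$
This converges uniformly to $G_1(t)$. The control arm is given the same overall hazard. The observed data therefore follow a local sequence with $h_1=0$ and $h=h_0=\zeta(1-G_1)\ge0$, and Lemma 1 applies. Since $\omega>0$, we have $\mu_{\rm car}>0$.

From $1-\omega\le Q\le1$, we obtain $(1-\omega)W\le W_{\rm cb}\le W$. The lower inequality bounds the numerator of $\mu_{\rm cb}$. The upper one gives
$$
(1-\rho)V_{\rm cb}=V^\circ_{\rm cb}\le V^\circ_{\rm car}\le V_{\rm car}.
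$$
Together these prove the bound.

For sharpness, use (S3) with $G=1$ on $[0,\tau-\eta]$ and $G=1-\omega$ afterwards. Since $h=\zeta(1-G)$, the first factor equals $(1-\omega)^2$. The second tends to one as $\eta\to0$. ∎

## S7 Examples for Remark 2

Throughout, $\tau=1$, $p_0=p_1$, $H\equiv1$ and $G_0=G_1=G$. The first two examples have no covariates and use (S3) in the rare-event limit.

**Delayed benefit.** Take constant $\lambda$ and $h=\mathbf 1(t>1/2)$. Let $G=1$ on $[0,1/2]$ and $G=\eta$ afterwards. Then ${\rm ARE}=O(\eta)$ for either estimand.

**Increasing hazard.** Take the RMST and constant $h$. Let $\lambda$ be proportional to $\eta^3$ on $[0,1-\eta^2]$ and to $\eta^{-2}$ afterwards. Let $G$ equal $1$ and $\eta$ on these two intervals. As $\eta\to0$, the first factor of (S3) is asymptotic to $4\eta^2$ and the second tends to $2$. So ${\rm ARE}\to0$.

**The factor $1-\rho$.** Take the survival probability, constant $\lambda$ and $h$, $X=\pm1$ with equal probabilities, and $G=\eta$ on $(0,1]$. Let $\|\cdot\|$, $\Pi$ and $\bar r$ refer to the model without dropout, and put $d_\beta=\operatorname{var}w(0,X)$. Lemma 1 gives
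$$
V_{\rm cb}=4(d_\beta+\eta\|r\|^2),\qquad V^\circ_{\rm cb}=4\eta\|\bar r\|^2,
$$
$$
V_{\rm car}=4\big(d_\beta+\eta\|r-\Pi r\|^2+\|\Pi r\|^2/\eta\big),\qquad{\rm ARE}=\eta^2V_{\rm car}/V_{\rm cb}.
$$
As $\beta\downarrow0$, the positive number $d_\beta$ tends to zero. The quantities $\|r\|^2$, $\|\Pi r\|^2$ and $\|\bar r\|^2$ have a common limit $c>0$. Given $\rho_0\in(0,1)$, choose $\eta=d_\beta(1-\rho_0)/(c\rho_0)$. Then $\rho\to\rho_0$ and ${\rm ARE}\to1-\rho_0$. ∎
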